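\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Unc}{\mathcal{U}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\relint}{relint}

\begin{document}

\title[A Short Proof of the MILP Reformulation of AAR-LCPs]%
{A Short Proof of the Mixed-Integer Reformulation of Affinely
  Adjustable Robust Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We give a simpler proof of the theorem of Biefel and Schmidt that
  affinely adjustable robust linear complementarity problems with
  polyhedral uncertainty can be written as mixed-integer linear
  feasibility problems.
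  The point is that a robustly feasible affine rule is complementary
  in all scenarios as soon as it is complementary in the nominal one.
  The proof also shows that all constraints involving the linear hull
  of the uncertainty set can be deleted from their model.
\end{abstract}

\keywords{Linear Complementarity Problems, Adjustable Robustness,
  Affine Decision Rules, Mixed-Integer Linear Optimization}
\subjclass[2010]{90C33, 90C11, 90C34}

\maketitle

\section{Introduction}
\label{sec:introduction}

This note is about linear complementarity problems (LCPs) with an
uncertain vector.
Without uncertainty, the data are $M \in \R^{n \times n}$ and
$q \in \R^n$, and one asks for $z \in \R^n$ with
\begin{equation*}
  0 \leq z \perp Mz + q \geq 0,
\end{equation*}
which means that $z$ and $Mz+q$ are nonnegative and orthogonal.
Theory and applications of this problem are covered in~\cite{CPS}.

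Several notions from robust optimization have been carried over to
LCPs, among them strict robustness~\cite{XS} and
$\Gamma$-robustness~\cite{KS}.
Affinely adjustable robust (AAR) solutions, which are based on the
decision rules of~\cite{BGGN}, are studied for box uncertainty
in~\cite{BLRS}.

The work closest to ours is that of Biefel and Schmidt~\cite{BS}.
They characterize AAR solutions for convex and compact uncertainty
sets and deduce that, for polyhedral sets, the problem is equivalent
to a mixed-integer linear problem (MILP).
We are not aware of another proof of this equivalence.
Their characterization consists of nominal equations and of further
equations for each vector in a basis of the linear hull of the
uncertainty set.
It takes three arguments.
A perturbation that keeps the positive entries of the nominal solution
positive yields the basis equations, a reflection at the origin
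handles the zero entries, and an expansion in the basis recovers
complementarity for the positive entries.

We show that the reflection alone is enough if it is applied to the
variables and their slacks alike.
The basis equations then turn out to follow from nonnegativity and the
nominal equations.
Hence the perturbation and the expansion disappear from the proof, and
the basis can be removed from the MILP.

The reflection is not new.
It is the affine case of the maximum principle for convex functions
\cite[Theorem~32.1]{Roc}, and \cite[Section~4.1]{BS} also relies on it
for certain slacks if $M$ is positive semidefinite.
Our contribution is to notice that it settles complementarity entirely,
for every~$M$.
As in~\cite{BS}, we use the standard dualization of robust linear
inequalities~\cite{BGGN} and the standard binary model of a
complementarity condition~\cite{FM}.

Section~\ref{sec:problem-statement} fixes the setting,
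Section~\ref{sec:main-results} contains the proofs, and
Section~\ref{sec:remarks} discusses positive semidefinite matrices and
the two facts on which the proofs rest.

\section{Problem Statement}
\label{sec:problem-statement}

In addition to $M$ and $q$, let $T \in \R^{n \times k}$ and an
uncertainty set $\Unc \subseteq \R^k$ be given.
Throughout, we assume $0 \in \relint(\Unc)$, as is done in~\cite{BS}.
Thus, $\Unc$ contains a neighborhood of the origin in its linear hull
$\lin(\Unc)$.
We need neither convexity nor compactness of~$\Unc$, and no condition
on the rank of~$T$.

A \emph{decision rule} is a map $z(u) = Du + r$ with $r \in \R^n$ and
$D \in \R^{n \times k}$ whose first $h$~rows are zero.
Here, $h \geq 0$ is the given number of non-adjustable variables.
The slack of the rule is
\begin{equation}
  \label{eq:slack}
  w(u) := Mz(u) + q + Tu = Eu + s,
  \quad E := MD + T,
  \quad s := Mr + q.
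\end{equation}
The rule is \emph{robustly feasible} if $z(u) \geq 0$ and
$w(u) \geq 0$ for all $u \in \Unc$.
It is an \emph{AAR solution} if, in addition, $z(u)^\top w(u) = 0$ for
all $u \in \Unc$.

The only external result used in Section~\ref{sec:main-results} is the
affine form of Farkas' lemma \cite[Corollary~7.1h]{Sch}:
a function $a^\top u + \alpha$ is nonnegative on a nonempty polyhedron
$\{u : \Theta u \geq \zeta\}$ if and only if there is a vector
$y \geq 0$ with $y^\top \Theta = a^\top$ and
$y^\top \zeta + \alpha \geq 0$.

We write $[n] := \{1, \dotsc, n\}$.
Moreover, $E_{i,\cdot}$ is the $i$th row of~$E$ and $D_{[h],\cdot}$
consists of the first $h$~rows of~$D$.

\section{Main Results}
\label{sec:main-results}

We first reduce robust complementarity to nominal complementarity.

\begin{theorem}
  \label{thm:nominal}
  Let $z(u) = Du + r$ be a robustly feasible decision rule.
  Then, every component of $z$ or $w$ that vanishes at $u = 0$
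  vanishes on $\lin(\Unc)$.
  In particular, $z$ is an AAR solution if and only if $r^\top s = 0$.
\end{theorem}

\begin{proof}
  Let $f$ be a component with $f(0) = 0$, so that $f$ is linear.
  For $v \in \lin(\Unc)$, choose $\varepsilon > 0$ with
  $\pm\varepsilon v \in \Unc$.
  Then, $\pm\varepsilon f(v) = f(\pm\varepsilon v) \geq 0$, and hence
  $f(v) = 0$.

  Since $r = z(0)$ and $s = w(0)$ are nonnegative, $r^\top s = 0$ means
  that, for each~$i$, one of $z_i$ and $w_i$ vanishes at~$0$.
  This component vanishes on~$\Unc$, so $z$ is an AAR solution.
  For the converse, take $u = 0$.
\end{proof}

It remains to write robust feasibility and the single condition
$r^\top s = 0$ as mixed-integer linear constraints.
The model below is that of \cite[Theorem~2]{BS}, with the dual
constraints collected in matrix form.

\begin{theorem}
  \label{thm:main}
  Let $\Unc = \{u \in \R^k : \Theta u \geq \zeta\}$, where
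  $\Theta \in \R^{g \times k}$, $\zeta \in \R^g$, and
  $0 \in \relint(\Unc)$.
  Fix any basis $v^1, \dotsc, v^\ell$ of $\lin(\Unc)$.
  For $b \in \R$, and with $E$ and $s$ abbreviating the expressions
  in~\eqref{eq:slack}, consider the problem
  \begin{subequations}
    \label{eq:milp}
    \begin{align}
      \text{Find} \quad
      & x \in \{0,1\}^n,\ D \in \R^{n \times k},\ r \in \R^n_{\geq 0},\
        A, C \in \R^{g \times n}_{\geq 0}
      \\
      \text{s.t.} \quad
      & r_i \leq b x_i, \quad 0 \leq s_i \leq b(1 - x_i),
        \quad i \in [n],
        \label{eq:milp-nominal}
      \\
      & {-b}(1 - x_i) \leq E_{i,\cdot} v^j \leq b(1 - x_i),
        \quad i \in [n],\ j \in [\ell],
        \label{eq:milp-basis}
      \\
      & A^\top \Theta = D, \quad A^\top \zeta + r \geq 0,
        \label{eq:milp-z}
      \\
      & C^\top \Theta = E, \quad C^\top \zeta + s \geq 0,
        \label{eq:milp-w}
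      \\
      & D_{[h],\cdot} = 0.
    \end{align}
  \end{subequations}
  Every solution of~\eqref{eq:milp} yields an AAR solution
  $z(u) = Du + r$.
  Conversely, every AAR solution extends to a solution
  of~\eqref{eq:milp} whenever
  \begin{equation}
    \label{eq:bound}
    b \geq r_i, \quad b \geq s_i, \quad b \geq |E_{i,\cdot} v^j|
    \quad \text{for all } i \text{ and } j.
  \end{equation}
  In particular, for all sufficiently large~$b$,
  Problem~\eqref{eq:milp} is feasible if and only if an AAR solution
  exists.
  All of this remains true if \eqref{eq:milp-basis} is deleted.
\end{theorem}

\begin{proof}
  By Farkas' lemma, applied to each component of $z$ and~$w$, matrices
  $A, C \geq 0$ with \eqref{eq:milp-z} and \eqref{eq:milp-w} exist if
  and only if the rule~$z$ is robustly feasible.

  A solution of~\eqref{eq:milp} thus gives a robustly feasible
  decision rule, and \eqref{eq:milp-nominal} forces $r^\top s = 0$.
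  By Theorem~\ref{thm:nominal}, the rule is an AAR solution.
  This does not use~\eqref{eq:milp-basis}.

  Given an AAR solution, choose $A$ and $C$ as above.
  If $s_i > 0$, then $r_i = 0$ and we set $x_i = 0$.
  If $s_i = 0$, then $E_{i,\cdot} v^j = w_i(v^j) = 0$ for all~$j$ by
  Theorem~\ref{thm:nominal} and we set $x_i = 1$.
  In both cases, \eqref{eq:bound} gives \eqref{eq:milp-nominal}
  and~\eqref{eq:milp-basis}.
\end{proof}

As in~\cite{BS}, ``sufficiently large'' depends on the instance.
Any one AAR solution provides a threshold through~\eqref{eq:bound},
and if there is none, \eqref{eq:milp} is infeasible for every~$b$.

\begin{remark}
  Theorem~\ref{thm:nominal} contains the other main result
  of~\cite{BS}, their Theorem~1.
  It states that a robustly feasible rule is an AAR solution if and
  only if $s_i = 0$ and $E_{i,\cdot} v^j = 0$, $j \in [\ell]$, hold for
  every~$i$ with $r_i > 0$.
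  The first group of equations says $r^\top s = 0$, and
  Theorem~\ref{thm:nominal} shows that it implies the second.
\end{remark}

\begin{remark}
  Deleting~\eqref{eq:milp-basis} saves $2n\ell$ inequalities as well as
  the $g$~linear programs used in \cite[Remark~1]{BS} to determine
  $\lin(\Unc)$.
  If the basis is scaled such that $\pm v^j \in \Unc$, the deletion
  does not even change the continuous relaxation of~\eqref{eq:milp}.
  Indeed, \eqref{eq:milp-w} gives $w_i(\pm v^j) \geq 0$, so that
  $|E_{i,\cdot} v^j| \leq s_i \leq b(1 - x_i)$
  by~\eqref{eq:milp-nominal}.
\end{remark}

\section{Remarks and Extensions}
\label{sec:remarks}

We close with one consequence of Theorem~\ref{thm:nominal} and with a
look at what the proofs use.
Nothing in this section is needed for the results above.

\subsection{Positive Semidefinite $M$}

Let $\Unc$ be as in Theorem~\ref{thm:main}.
By Farkas' lemma and Theorem~\ref{thm:nominal}, the objective function
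of the quadratic program
\begin{equation*}
  \min_{D, r, A, C} \ r^\top (Mr + q)
  \quad \text{s.t.} \quad
  \eqref{eq:milp-z},\ \eqref{eq:milp-w},\
  A, C \geq 0,\ D_{[h],\cdot} = 0
\end{equation*}
is nonnegative on the feasible set, and the feasible points of value
zero give exactly the AAR solutions.
If $M$ is positive semidefinite, the program is convex.
Convex quadratic programs with rational data can be solved exactly, or
be shown to be infeasible, in polynomial time~\cite{KTK}.
This recovers the polynomial-time result of \cite[Section~4.1]{BS}
without the description of the solution set of a monotone LCP
\cite[Theorem~3.1.7]{CPS} and without the $n$~auxiliary linear programs
used there.

\subsection{The Two Ingredients}

The proofs rest on the assumption $0 \in \relint(\Unc)$ and on Farkas'
lemma.
The former cannot be weakened to $0 \in \Unc$.

\begin{example}
  Let $n = k = 1$, $h = 0$, $M = T = 1$, $q = 0$, and $\Unc = [0,1]$.
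  The rule $z(u) = u$ has the slack $w(u) = 2u$.
  It is robustly feasible with $r = s = 0$ and, for $v^1 = 1$ and
  $b \geq 2$, it extends to a solution of~\eqref{eq:milp} with $x = 0$.
  However, $z(1)w(1) = 2$, so it is not an AAR solution.
\end{example}

Farkas' lemma, in turn, is built into the statement of
Theorem~\ref{thm:main}.
Take $n = 1$, $h = 0$, and $M = 0$.
If $q + Tu \geq 0$ on~$\Unc$, then $z = 0$ is an AAR solution, and the
theorem provides a vector $C \geq 0$ with $C^\top \Theta = T$ and
$C^\top \zeta + q \geq 0$.
This is the nontrivial direction of Farkas' lemma for~$\Unc$, so every
proof of the theorem has to use or reprove this case of it.

\end{document}
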